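\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\gr}{\mathrm{G}}
\newcommand{\ef}{\mathrm{eF}}
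\newcommand{\lp}{\mathrm{LP}}
\newcommand{\lt}{\mathrm{left}}
\newcommand{\rt}{\mathrm{right}}
\newcommand{\side}{\mathrm{side}}

\begin{document}
\begin{frontmatter}

\title{Short Proofs of the Quality Certificates of the\\
Divide-and-Conquer Method for the 0-1 Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morales and Mart\'inez showed that their Divide-and-Conquer method for the 0-1 Knapsack Problem attains at least half of the optimum. They also computed the expected greedy and linear relaxation values in a random model, and found that the quotient tends to $e-2$. The model has capacity $\delta$ and $\delta+1$ items, with independent weights uniform on $\{1,\dots,\delta\}$ and efficiencies built from independent uniform increments. We give short, self-contained proofs of both results. The exact expectations follow from one counting lemma and the binomial theorem, without conditioning on the split item. In the same model we then prove lower bounds in place of their approximate estimates. With the leaves solved exactly, the expected performance exceeds $e-2$ for trees of any height, and one iteration keeps at least a fraction $1-2/\sqrt{\delta}$ of the expected optimum.
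\end{abstract}

\end{frontmatter}

\section{Introduction}

In the 0-1 knapsack problem (0-1KP) one looks for a most profitable set of items whose total weight respects a given capacity. The Divide-and-Conquer (D\&C) method sorts the items by profit per unit of weight, deals them alternately to two smaller knapsacks and repeats the operation on each of them. Only the problems at the leaves of the resulting tree are solved. Morales and Mart\'inez \cite{MM} studied how much profit is lost in this way, in the worst case and on average. The purpose of this paper is to prove their main results by shorter arguments.

\subsection{Literature Review}

The method originates in \cite{MM0}, where it is assessed empirically. It was extended to other integer problems, again with an experimental assessment, in \cite{Morales}. The only proofs of its quality certificates that we know of are those of \cite{MM}. There, the worst case is treated by carrying a control solution through the successive iterations and invoking the guarantee of the extended greedy algorithm \cite{KPP}. For the average case, the joint law of the split item and the slack is found first. The weights and the slack are then conditioned on the split item, and the conditioning is removed through a separate polynomial identity and binomial summation for each quantity.

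The tools used below are classical. The solution of the linear relaxation is due to Dantzig \cite{Dantzig}. The number of items packed by the greedy algorithm is a version of a well-known waiting time. On average, $e$ uniform numbers from $[0,1]$ are needed for their sum to exceed $1$ (a problem of the 1958 Putnam competition), and $(1+1/n)^{n-1}$ rolls of an $n$-sided die are needed for their sum to reach $n$; see Trevi\~no \cite{Trevino}. Tail sums and the symmetry of the parts of a random composition are folklore. In a continuous model with random capacity, the gap left by greedy algorithms was studied by Borgwardt and Tremel \cite{BT}. Mastin and Jaillet \cite{MJ} analyze improvements of the greedy solution by conditioning on the item where it stops, as we do in \textsc{Section} \ref{sec:pair}.

\subsection{Contributions}

The main results of \cite{MM} are the worst case certificate (Theorem 3 there) and the exact and asymptotic expectations (Theorems 8 and 10--13 there). We prove all of them under the original hypotheses, without using any result of \cite{MM}.

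For the worst case (\textsc{Theorem} \ref{thm:worst}) we keep the idea of \cite{MM}, that the greedy solution survives a subdivision, and shorten the argument by following only its value. The main simplification concerns the expectations (\textsc{Theorem} \ref{thm:main} and \textsc{Corollary} \ref{cor:limits}). We work with the events ``the first $j$ items fit'' instead of the events ``the split item is $s$''. The former impose no condition on the next weight, so all their outcomes are equally likely and mean weights follow from symmetry. Moreover, summing the value of the linear relaxation by increments rather than by items reduces its expectation to that of the split item.

The remaining performance figures of \cite{MM} are approximations, obtained by replacing random variables with their means. We do not reproduce them, nor the auxiliary formulas behind them, some of which do not hold as printed (\textsc{Remark} \ref{rem:errata}). Instead, \textsc{Sections} \ref{sec:pair} and \ref{sec:performance} prove explicit lower bounds in the same random model. These two sections are additions; the proofs of the main results do not depend on them.

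\section{Preliminaries}

We follow the notation of \cite{MM} where possible. Thus $[n]=\{1,\dots,n\}$, random variables are bold capitals and $\ind_A$ is the indicator of an event $A$. We write $x^+=\max\{x,0\}$, and $w(U)$, $p(U)$ for the total weight and profit of a set $U$ of items.

\subsection{The Problem}

\begin{problem}[0-1KP]\label{pb:kp}
Given a positive integer capacity $\delta$, positive integer weights $w(1),\dots,w(\mu)$ and positive real profits $p(1),\dots,p(\mu)$, find
\[
z^*=\max\Big\{\sum_{i=1}^{\mu}p(i)x(i):\ \sum_{i=1}^{\mu}w(i)x(i)\le\delta,\ x\in\{0,1\}^{\mu}\Big\}.
\]
The maximum over $x\in[0,1]^\mu$, under the same constraint, is denoted by $z^{\lp}$. The \textbf{efficiency} of item $i$ is $g(i)=p(i)/w(i)$.
\end{problem}

\begin{hypothesis}\label{hyp:sorted}
Throughout, $g(1)\ge\dots\ge g(\mu)$ and $\max_i w(i)\le\delta<w([\mu])$.
\end{hypothesis}

\begin{definition}[Greedy solutions]
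A \textbf{subproblem} $(V,c)$ is the knapsack problem on the items of $V\subseteq[\mu]$, in their original order, with integer capacity $c\ge0$.
\begin{enumerate}[(i)]
\item Its \textbf{greedy solution} $F$ is the longest initial segment of $V$ with $w(F)\le c$. The greedy value is $z^{\gr}=p(F)$ and the \textbf{slack} is $k=c-w(F)$.
\item Its \textbf{eligible-first solution}, of value $z^{\ef}$, adds to $F$ the first item of $V\setminus F$ of weight at most $k$, if there is one.
\item For the full problem $([\mu],\delta)$ we have $F=[s-1]$, where $2\le s\le\mu$ and $w(s)>k$. The index $s$ is the \textbf{split item}.
\end{enumerate}
\end{definition}

\begin{lemma}[Dantzig \cite{Dantzig}]\label{lem:lp}
The linear relaxation is solved by taking the items $1,\dots,s-1$ and $k$ units of weight of item $s$. In particular,
\begin{equation}\label{eq:lp}
z^*\le z^{\lp}=z^{\gr}+k\,g(s)<z^{\gr}+p(s).
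\end{equation}
\end{lemma}

\begin{proof}
Every feasible $x\in[0,1]^\mu$ satisfies
\[
\sum_i p(i)x(i)\le \delta g(s)+\sum_i\big(g(i)-g(s)\big)w(i)x(i)
\le \delta g(s)+\sum_{i<s}\big(g(i)-g(s)\big)w(i)=z^{\gr}+k\,g(s).
\]
The stated solution attains this value, and $k<w(s)$.
\end{proof}

\subsection{The Divide-and-Conquer Approach and its Worst Case}

\begin{definition}[D\&C pairs and trees, \cite{MM}]
\begin{enumerate}[(i)]
\item Let $(V,c)$ have greedy solution $F$ and slack $k$. Let $V_{\lt}$ and $V_{\rt}$ hold the items in the odd and in the even positions of $V$, respectively. The \textbf{D\&C pair} of $(V,c)$ consists of the subproblems $(V_{\side},c_{\side})$, $\side\in\{\lt,\rt\}$, where
\[
c_{\side}=w(F\cap V_{\side})+k_{\side},\qquad k_{\lt}=\lceil k/2\rceil,\qquad k_{\rt}=\lfloor k/2\rfloor .
\]
\item Fix a minimum size $\zeta\ge1$. The \textbf{D\&C tree} $\tree$ has the full problem as its root. A vertex $(V,c)$ receives its D\&C pair as children if $\#V\ge2\zeta$ and its greedy value is at least $\max_{i\in V}p(i)$. Otherwise it is a leaf. The method returns $z^*_{\tree}$, the sum of the optimal values of the leaves.
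\end{enumerate}
\end{definition}

\begin{theorem}[Worst case]\label{thm:worst}
Let an instance of \textsc{Problem} \ref{pb:kp} satisfy \textsc{Hypothesis} \ref{hyp:sorted}.
\begin{enumerate}[(i)]
\item For the D\&C pair of any subproblem $(V,c)$ we have $c_{\lt}+c_{\rt}=c$, each set $F\cap V_{\side}$ is feasible for its side, and $z^{\gr}\le z^{\gr}_{\lt}+z^{\gr}_{\rt}$.
\item For every $\zeta$, the D\&C tree satisfies $z^*_{\tree}\ge z^{\gr}$ and $z^*_{\tree}\ge z^*/2$, where $z^{\gr}$ and $z^*$ refer to the root.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The capacities add up to $w(F)+k=c$. The set $F\cap V_{\side}$ is an initial segment of $V_{\side}$ of weight at most $c_{\side}$, so the greedy solution of that side contains it.

(ii) By (i), replacing a leaf with its children never decreases the sum of the greedy values of the leaves. Hence $z^*_{\tree}\ge z^{\gr}$. If the root is a leaf, then $z^*_{\tree}=z^*$. If it is not, then $p(s)\le z^{\gr}$, and \eqref{eq:lp} gives $z^*<2z^{\gr}\le2z^*_{\tree}$.
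\end{proof}

\begin{remark}\label{rem:sharp}
The constant $1/2$ is optimal for every $\zeta$. Take $M\ge3$, $\delta=2M$ and $2\zeta+1$ items of weights $M+1,M,\dots,M$, with profits equal to weights. The root branches, with $c_{\lt}=M+1+\lfloor M/2\rfloor<2M$ and $c_{\rt}<M$. So the leaves pack at most one item in total and $z^*_{\tree}\le M+1$, whereas $z^*=2M$.
\end{remark}

\section{Probabilistic Analysis of 0-1KP}

\subsection{The Probabilistic Model}

\begin{hypothesis}[The random model of \cite{MM}]\label{hyp:random}
The capacity $\delta\ge1$ is fixed and $\mu=\delta+1$. The weights $\bW(i)$ are uniform on $[\delta]$, the increments $\bT(i)$ are uniform on $(0,1)$, and all these variables are independent. The efficiencies and profits are
\[
\bG(i)=\sum_{t=i}^{\mu}\bT(t),\qquad \bP(i)=\bG(i)\,\bW(i),\qquad i\in[\mu].
\]
\end{hypothesis}

This model is in force for the rest of the paper; its instances satisfy \textsc{Hypothesis} \ref{hyp:sorted}. We write $\bS,\bK,\bZ^{\gr},\bZ^{\lp},\dots$ for the random counterparts of $s,k,z^{\gr},z^{\lp},\dots$ It is convenient to extend the weights to an infinite independent uniform sequence, and to put $\bG(i)=0$ for $i>\mu$. The efficiencies are then independent of the weights, and
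\begin{equation}\label{eq:eff}
\Exp\big(\bG(i)\big)=\tfrac12(\delta+2-i)^+ .
\end{equation}
For $j\ge0$ define
\[
\bX_j=\bW(1)+\dots+\bW(j),\qquad A_j=\{\bX_j\le\delta\}=\{\bS>j\}.
\]
The greedy algorithm packs item $j$ exactly when $A_j$ occurs. Finally, set
\[
q=1+\frac1\delta,\qquad \gamma=q^{\delta+1}-q-1 .
\]

\subsection{Expectations of the Greedy and Linear Relaxation Values}

\begin{lemma}[Counting lemma]\label{lem:count}
For $j\ge0$ and $i\in[j]$,
\[
\prob(A_j)=\binom{\delta}{j}\delta^{-j},\qquad
\Exp\big(\bW(i)\,\ind_{A_j}\big)=\frac{\delta+1}{j+1}\,\prob(A_j)=\binom{\delta+1}{j+1}\delta^{-j}.
\]
\end{lemma}

\begin{proof}
Each value of $(\bW(1),\dots,\bW(j))$ has probability $\delta^{-j}$. The values allowed by $A_j$ correspond, through their partial sums, to the $j$-element subsets of $[\delta]$. Appending the entry $\delta+1-\bX_j$ identifies them also with the lists of $j+1$ positive integers of sum $\delta+1$. This set of lists is invariant under permutations of the entries, so each entry has average $(\delta+1)/(j+1)$. For $j>\delta$ the set is empty and all the expressions vanish.
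\end{proof}

\begin{theorem}[Expected values]\label{thm:main}
Under \textsc{Hypothesis} \ref{hyp:random}, for every $\delta\ge1$,
\begin{subequations}
\begin{align}
\Exp(\bS)&=q^{\delta},\qquad \Var(\bS)=\Big(3+\frac1\delta\Big)q^{\delta-1}-q^{2\delta},\label{eq:S}\\
\Exp(\bK)&=\delta(1-\gamma),\label{eq:K}\\
\Exp(\bZ^{\gr})&=\frac{\delta}{2}\big((\delta+2)\gamma-1\big),\label{eq:G}\\
\Exp(\bZ^{\lp})&=\frac{\delta}{2}\big(\delta+3-q^{\delta}\big).\label{eq:LP}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Besides \textsc{Lemma} \ref{lem:count}, we use the binomial theorem and its first derivative:
\[
\sum_{m\ge0}\binom nm\delta^{-m}=q^n,\qquad \sum_{m\ge0}m\binom nm\delta^{-m}=\frac n\delta\,q^{n-1}.
\]

The tail sums $\Exp(\bS)=\sum_{j\ge0}\prob(A_j)=q^\delta$ and $\Exp(\bS^2)=\sum_{j\ge0}(2j+1)\prob(A_j)=2q^{\delta-1}+q^\delta$ give \eqref{eq:S}.

The greedy solution has weight $\delta-\bK=\sum_{j\ge1}\bW(j)\ind_{A_j}$ and profit $\bZ^{\gr}=\sum_{j\ge1}\bG(j)\bW(j)\ind_{A_j}$. Taking expectations, with \eqref{eq:eff} and $m=j+1$, we get
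\begin{align*}
\delta-\Exp(\bK)&=\delta\sum_{m\ge2}\binom{\delta+1}{m}\delta^{-m}=\delta\gamma,\\
\Exp(\bZ^{\gr})&=\frac\delta2\sum_{m\ge2}(\delta+3-m)\binom{\delta+1}{m}\delta^{-m}
=\frac\delta2\big((\delta+3)\gamma-(q^{\delta+1}-q)\big).
\end{align*}
Since $q^{\delta+1}-q=\gamma+1$, these are \eqref{eq:K} and \eqref{eq:G}.

The increment $\bT(t)$ enters the efficiencies of the first $t$ items only. From these items, the solution in \textsc{Lemma} \ref{lem:lp} takes the total weight $\min\{\bX_t,\delta\}$. Hence
\[
\bZ^{\lp}=\sum_{t=1}^{\mu}\bT(t)\min\{\bX_t,\delta\}.
\]
Given $\bX_t$, exactly $\min\{\bX_t,\delta\}$ of the $\delta$ values of $\bW(t+1)$ make $\bX_{t+1}>\delta$. Therefore $\Exp(\min\{\bX_t,\delta\})=\delta\,(1-\prob(A_{t+1}))$. As $\prob(A_0)=\prob(A_1)=1$, we conclude that
\[
\Exp(\bZ^{\lp})=\frac\delta2\Big(\mu-\sum_{j\ge2}\prob(A_j)\Big)=\frac\delta2\big(\mu+2-\Exp(\bS)\big),
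\]
which is \eqref{eq:LP}.
\end{proof}

\begin{corollary}[Asymptotic relations]\label{cor:limits}
Let $y=\frac12\big(\delta-\Exp(\bS)+1\big)\Exp(\bK)$. As $\delta\to\infty$,
\begin{gather*}
\Exp(\bS)\to e,\qquad \Var(\bS)\to e(3-e),\qquad \frac{\Exp(\bK)}{\delta}\to3-e,\\
\frac{\Exp(\bZ^{\gr})}{\Exp(\bZ^{\lp})}\to e-2,\qquad
\frac{y}{\Exp(\bZ^{\lp})}\to3-e,\qquad
\frac{\Exp(\bZ^{\gr})+y}{\Exp(\bZ^{\lp})}\to1 .
\end{gather*}
\end{corollary}

\begin{proof}
We have $q\to1$, $q^\delta\to e$ and $\gamma\to e-2$, which gives the first line. After division by $\delta^2/2$, the quantities $\Exp(\bZ^{\lp})$, $\Exp(\bZ^{\gr})$ and $y$ tend to $1$, $e-2$ and $3-e$, respectively.
\end{proof}

\begin{remark}
Collecting the terms that contain $q^\delta$ turns the final expressions of Theorems 10, 11 and 12 in \cite{MM} into \eqref{eq:G}, \eqref{eq:K} and \eqref{eq:LP}. \textsc{Corollary} \ref{cor:limits} is Theorem 13 of \cite{MM}, where the limit of the variance is misprinted as $e(3e-e)$.
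\end{remark}

Theorems 8, 10 and 11 of \cite{MM} also record two distributions and two conditional expectations. We have no need of them, but they follow from the same count.

\begin{proposition}
For $2\le s\le\mu$ and $0\le k\le\delta$,
\begin{align*}
\prob(\bS=s)&=\frac{s-1}{\delta^s}\binom{\mu}{s}, &
\prob(\bK=k)&=\frac{\delta-k}{\delta^2}\,q^{\delta-k-1},\\
\Exp(\bK\mid\bS=s)&=\frac{\mu-s}{s+1}, &
\Exp(\bZ^{\gr}\mid\bS=s)&=\frac{2\delta-s+4}{4}\cdot\frac{\delta s+s-1}{s+1}.
\end{align*}
\end{proposition}

\begin{proof}
Put $b=\binom\mu s\delta^{-s}$. Since $\ind_{\{\bS=s\}}=\ind_{A_{s-1}}-\ind_{A_s}$, \textsc{Lemma} \ref{lem:count} gives, for $i<s$,
\[
\prob(\bS=s)=\Big(\frac{s\delta}{\mu}-\frac{\mu-s}{\mu}\Big)b=(s-1)b,\qquad
\Exp\big(\bW(i)\ind_{\{\bS=s\}}\big)=\Big(\delta-\frac{\mu-s}{s+1}\Big)b .
\]
So, given $\bS=s$, the expected packed weight is $\delta-\frac{\mu-s}{s+1}=\frac{\delta s+s-1}{s+1}$, and it is shared equally by the $s-1$ packed items. By \eqref{eq:eff}, their expected efficiencies average $(2\delta-s+4)/4$. This proves both conditional expectations.

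For $k<\delta$, we have $\bK=k$ exactly when $\bX_j=\delta-k$ and $\bW(j+1)>k$ for some $j\ge1$, necessarily unique. Choosing the $j-1$ earlier partial sums yields
\[
\prob(\bK=k)=\frac{\delta-k}{\delta}\sum_{j\ge1}\binom{\delta-k-1}{j-1}\delta^{-j}=\frac{\delta-k}{\delta^2}\,q^{\delta-k-1}.
\]
Finally, $\prob(\bK=\delta)=0$ because the first item always fits.
\end{proof}

\section{Probabilistic Analysis of a D\&C Pair}\label{sec:pair}

As in Section 4 of \cite{MM}, we form the D\&C pair of the root for every instance, whether or not the branching condition holds. No assumption on the parity of $\mu$ is needed. By \eqref{eq:lp} and \eqref{eq:eff}, the expected gap between the relaxation and the greedy solution is
\begin{equation}\label{eq:gap}
\Delta=\Exp(\bZ^{\lp})-\Exp(\bZ^{\gr})=\tfrac12\,\Exp\big(\bK\,(\delta+2-\bS)\big).
\end{equation}
We estimate how much of it is recovered by adding a single item on each side.

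\begin{theorem}\label{thm:pair}
Under \textsc{Hypothesis} \ref{hyp:random}, for every $\theta\in(0,1]$,
\begin{subequations}
\begin{align}
\Exp(\bZ^*_{\lt}+\bZ^*_{\rt})&\ge\Exp(\bZ^{\gr})+\Big(1-\frac\theta2\Big)\Big(\Delta-\frac{2\delta}{\theta}\Big),\label{eq:pairopt}\\
\Exp(\bZ^{\ef}_{\lt}+\bZ^{\ef}_{\rt})&\ge\Exp(\bZ^{\gr})+\frac\Delta2-\delta.\label{eq:pairef}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Condition on $\bS=s$ and on the first $s$ weights, and write $\Exp'$ for the conditional expectation. This fixes $F=[s-1]$ and the slack $k$. It does not change the joint law of the later weights and the increments.

Fix a side, put $a=k_{\side}$ and suppose that $a\ge1$. The interval $((1-\theta)a,a]$ contains $n=\lceil\theta a\rceil$ integers, whose average is $a-(n-1)/2\ge(1-\theta/2)a$. Let $\bJ$ be the first index after $s$ that has the parity of this side and whose weight lies in that interval. The number of indices examined is geometric with mean $\delta/n$, so $\Exp'(\bJ)\le s+2\delta/(\theta a)$. The weight $\bW(\bJ)$ is uniform on the $n$ integers and independent of $\bJ$. Let $\bY_{\side}=\bG(\bJ)\bW(\bJ)$, which is zero if $\bJ>\mu$. By \eqref{eq:eff},
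\[
\Exp'(\bY_{\side})=\tfrac12\,\Exp'\big(\bW(\bJ)\big)\,\Exp'\big((\delta+2-\bJ)^+\big)
\ge\Big(1-\frac\theta2\Big)\Big(\frac{a(\delta+2-s)}{2}-\frac\delta\theta\Big).
\]
If $a=0$ we set $\bY_{\side}=0$, and the same lower bound holds. Add the two sides, use $k_{\lt}+k_{\rt}=k$ and remove the conditioning. In view of \eqref{eq:gap},
\[
\Exp(\bY_{\lt}+\bY_{\rt})\ge\Big(1-\frac\theta2\Big)\Big(\Delta-\frac{2\delta}\theta\Big).
\]
When $\bY_{\side}\ne0$, item $\bJ$ belongs to $V_{\side}$ and fits together with $F\cap V_{\side}$. Thus $\bZ^*_{\side}\ge\bP(F\cap V_{\side})+\bY_{\side}$ in every case, and \eqref{eq:pairopt} follows.

For \eqref{eq:pairef} take $\theta=1$. The eligible-first solution of a side contains $F\cap V_{\side}$, so it suffices to see that it contains $\bJ$ when $\bY_{\side}\ne0$. Since $\bW(s)>k\ge a$, item $\bJ$ is the first item of $V_{\side}\setminus F$ of weight at most $a$. If it is the very first item of $V_{\side}\setminus F$, the greedy solution of the side contains it. Otherwise that greedy solution is $F\cap V_{\side}$, with slack $a$, and the eligible-first step adds $\bJ$.
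\end{proof}

\begin{remark}\label{rem:errata}
The proof avoids the laws of the left and right capacities. It replaces the computations in Sections 3.3 and 4 of \cite{MM}, where the following points need correction.
\begin{enumerate}[(i)]
\item Lemma 14 there takes the mean of a uniform weight on $[k]$ to be $k/2$ instead of $(k+1)/2$.
\item If $\bS=2$ and $\bK=k$, the left capacity equals $\delta-k+\lceil k/2\rceil$. Theorem 17 there gives its conditional mean as $\frac34(\delta-k)+\lceil k/2\rceil$.
\item Lemma 20 there treats a side of capacity $c$ as if its weights were uniform on $[c]$. For $c=1$ it gives an expected split position of $2$. However, for $\delta=3$ and right capacity $1$ this position is at most $2$, and it equals $1$ when $(\bW(1),\bW(2))=(1,3)$.
\end{enumerate}
\end{remark}

\section{Performance Bounds for the Divide-and-Conquer Method}\label{sec:performance}

\begin{theorem}\label{thm:performance}
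Under \textsc{Hypothesis} \ref{hyp:random}, the following hold for every $\delta\ge1$.
\begin{enumerate}[(i)]
\item For every minimum size $\zeta$, the D\&C tree satisfies
\[
\Exp\Big(\frac{\bZ^*_{\tree}}{\bZ^*}\Big)\ge\gamma,\qquad
\frac{\Exp(\bZ^*_{\tree})}{\Exp(\bZ^*)}\ge\frac{\Exp(\bZ^{\gr})}{\Exp(\bZ^{\lp})}\ge\gamma,\qquad\text{and}\qquad\gamma>e-2 .
\]
\item For one iteration of the method,
\[
\frac{\Exp(\bZ^{\ef}_{\lt}+\bZ^{\ef}_{\rt})}{\Exp(\bZ^{\lp})}\ge\frac{e-1}{2}-\frac2\delta,\qquad
\frac{\Exp(\bZ^{*}_{\lt}+\bZ^{*}_{\rt})}{\Exp(\bZ^{\lp})}\ge1-\frac{2}{\sqrt\delta}.
\]
Both bounds remain valid with $\Exp(\bZ^*)$ in the denominator.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Recall that $\bZ^*_{\tree}\ge\bZ^{\gr}$ and $\bZ^*\le\bZ^{\lp}$. The relaxation fills the knapsack at efficiency at least $\bG(\bS)$, so $\bZ^{\lp}\ge\delta\,\bG(\bS)$. Then \eqref{eq:lp} gives $\bZ^{\gr}/\bZ^{\lp}\ge1-\bK/\delta$, and the right-hand side has mean $\gamma$ by \eqref{eq:K}.

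Next, $\Exp(\bZ^{\lp})>\delta^2/2$ by \eqref{eq:LP}, because $q^\delta<3$. Since $\bS\ge2$, equation \eqref{eq:gap} yields
\begin{equation}\label{eq:gapbound}
\Delta\le\frac\delta2\,\Exp(\bK)=(1-\gamma)\frac{\delta^2}{2}\le(1-\gamma)\,\Exp(\bZ^{\lp}),
\end{equation}
that is, $\Exp(\bZ^{\gr})\ge\gamma\,\Exp(\bZ^{\lp})$.

Finally, $\log q=\int_\delta^{\delta+1}dt/t>1/(\delta+\frac12)$ by convexity, and $\sqrt q\ge1+\frac{2}{5\delta}$ as one sees by squaring. Hence $q^{\delta+1}>e\sqrt q>e+1/\delta$, which says that $\gamma>e-2$.

(ii) By \eqref{eq:pairef}, the first numerator falls short of $\Exp(\bZ^{\lp})$ by at most $\Delta/2+\delta$. By \eqref{eq:gapbound} and $\Exp(\bZ^{\lp})>\delta^2/2$, this is at most a fraction $(3-e)/2+2/\delta$ of $\Exp(\bZ^{\lp})$.

By \eqref{eq:pairopt}, the second numerator falls short by at most $\theta\Delta/2+2\delta/\theta$. As $1-\gamma<1/2$, this is at most a fraction $\theta/4+4/(\theta\delta)$. For $\delta\ge16$ choose $\theta=4/\sqrt\delta$. For $\delta<16$, \textsc{Theorem} \ref{thm:worst} (i) and \eqref{eq:gapbound} show that the quotient is at least $\gamma>1/2>1-2/\sqrt\delta$. The last assertion follows from $\bZ^*\le\bZ^{\lp}$.
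\end{proof}

\begin{remark}
For one iteration with the eligible-first algorithm, the approximate lower bounds tabulated in Section 5 of \cite{MM} range from $79.19\%$ to $79.79\%$, for capacities between $49$ and $999$. Part (ii) proves more than $81\%$ for all $\delta\ge49$. For complete trees of heights two to four, the approximate lower bounds given there lie between $50\%$ and $63.55\%$. Part (i) proves more than $71.8\%$ whatever the height. Its proof does not use the branching condition, so it applies to complete trees as well.
\end{remark}

\section{Conclusions and Final Discussion}

\begin{enumerate}[(i)]
\item The worst case certificate needs only Dantzig's bound and the fact that a subdivision cannot lower the total greedy value. Its constant $1/2$ cannot be improved (\textsc{Remark} \ref{rem:sharp}).

\item In the model of \textsc{Hypothesis} \ref{hyp:random}, the expectations of the split item, the slack, the greedy value and the relaxation value all come from the events $A_j$. The joint law of the split item and the slack is not required.

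\item In the same model, with the leaves solved exactly, the expected performance exceeds $e-2$ at every height, both as an expected quotient and as a quotient of expectations. For one iteration the quotient of expectations tends to $1$. We do not claim that the rate $2/\sqrt\delta$, or the constant $e-2$ for deep trees, is optimal.
\end{enumerate}

\end{document}
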